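# Root-n Stein Corrections without Weak Coupling: Transportation and Penalized Flow Problems on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

We study transportation problems, and flow problems with Lipschitz imbalance penalties, on an arbitrary bounded-degree network with $n$ arcs and one Gaussian observation per arc. Although these problems have $\Theta(n)$ coupling constraints, we show that out-of-sample performance can be estimated from the training data with error $\tilde O(\sqrt n)$, which is optimal up to logarithms. The result assumes bounded means, precisions bounded above and below, and increasing bi-Lipschitz plug-in policies with bounded intercepts. It holds uniformly over policy classes of polylogarithmic metric entropy. The proof rests on a sensitivity theorem for random network problems, obtained by shifting dual prices. Some structure is necessary: we construct linear programs of polynomial size on which every estimator has worst-case error at least $n^{1/2+c}$ for a constant $c>0$.

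## 1. Introduction

In the small-data, large-scale regime, a decision-maker has one noisy estimate of each of $n$ objective coefficients. She must use the same data to compute a decision and to assess it. Gupta and Rusmevichientong (2021) remove the resulting optimism with a Stein correction. The technical note of Gupta, Huang, and Rusmevichientong (n.d.), henceforth GHR, simplifies the analysis by taking a worst case over dual solutions. For a linear program with $m$ constraints and a class of threshold rules of VC dimension $V$, it obtains error $\tilde O(m+V^{1/3}n^{2/3})$.

That argument needs weak coupling. Once $m$ is proportional to $n$, the bound is as large as the objective itself. This excludes basic models such as matching on a sparse graph, which has a constraint at every node. Gupta, Huang, and Rusmevichientong (2022) allow general feasible regions in their bias analysis. Their variance bound, however, assumes that the solution is stable, and their uniform bounds again require weak coupling. Stability is not evident in a network, since changing one coefficient can reroute flow along a long path.

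We remove weak coupling for transportation problems and penalized flow problems of bounded degree, and we improve the rate from $n^{2/3}$ to $\sqrt n$. The degree bound is the only condition on the geometry of the graph, so grids and expanders are both allowed. Stability is a conclusion of our analysis. With high probability, no change to a single coefficient moves more than $O(\log^3 n)$ components of the solution.

The key idea is a different use of the dual. Adding a multiple of one row of the constraint matrix to the objective shifts the price of one node, and typically changes the likelihood of the data by only a constant factor. If a disturbance at node $u$ influences node $v$, then a range of such shifts makes $v$ the cheapest place to absorb the disturbance. The length of this range equals the strength of the influence. Only one node can be cheapest, so the influences must have a small sum.

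Several ingredients come from earlier work. Chen et al. (2025) use the sinc kernel to obtain near-parametric rates for uncoupled selection problems. The leave-one-out thresholds to which we apply it are those of the isolation lemma (Mulmuley, Vazirani, and Vazirani, 1987). Our moment inequality is due to Chatterjee (2007). Section 6 discusses related work on random matchings.

## 2. Model Setup and Main Result

Consider a directed graph without loops, with nodes $1,\dots,m$ and arcs $1,\dots,n$, where $n\ge3$. Let $\boldsymbol A$ be its incidence matrix, so that $(\boldsymbol A\boldsymbol x)_v$ is the net outflow of node $v$. We wish to solve

$$\max_{\boldsymbol x\in[0,1]^n}\ \boldsymbol\mu^\top\boldsymbol x-c(\boldsymbol A\boldsymbol x),\qquad c(\boldsymbol y)=\sum_{v=1}^m c_v(y_v).\tag{1}$$

The functions $c_v$ are known, convex, and piecewise linear with integer breakpoints. The vector $\boldsymbol\mu$ is unknown. We observe independent $Z_j\sim\mathcal N(\mu_j,1/\nu_j)$ with known precisions $\nu_j$, together with fixed covariates $\boldsymbol W_j$.

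As in GHR, policies are indexed by functions $f\in\mathcal F$. Write $f_j(z)=f(z,\boldsymbol W_j)$ and $r_j=f_j(Z_j)$. The policy $\boldsymbol x(f,\boldsymbol Z)$ is a binary optimal solution of (1) with $\boldsymbol r$ in place of $\boldsymbol\mu$. One exists by the integrality of network flows, and ties may be broken arbitrarily. Because $c$ is known, evaluating the policy amounts to estimating $\boldsymbol\mu^\top\boldsymbol x(f,\boldsymbol Z)$.

Our correction replaces the dual price of each column by a threshold. For $\sigma\in\{0,1\}$, let

$$V_j^\sigma=\max\Big\{\sum_{k\ne j}r_kx_k-c(\boldsymbol A\boldsymbol x):\ \boldsymbol x\in\{0,1\}^n,\ x_j=\sigma\Big\},\qquad \tau_j(\boldsymbol r)=V_j^0-V_j^1 .$$

Every optimal solution has $x_j=1$ if $r_j>\tau_j$ and $x_j=0$ if $r_j<\tau_j$. The threshold $\tau_j$ does not depend on $r_j$, and it is 1-Lipschitz in each other coordinate. The assumptions below make $\tau_j$ finite and $f_j$ invertible. Set $t_j=f_j^{-1}(\tau_j)$ and define

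$$B(f,\boldsymbol Z)=\sum_{j=1}^n\frac{k_j(Z_j-t_j)}{\nu_j},\qquad k_j(y)=\frac{\sin(\omega_jy)}{\pi y},\qquad \omega_j=\sqrt{2\nu_j\log n}.\tag{2}$$

Our estimator is $\boldsymbol Z^\top\boldsymbol x(f,\boldsymbol Z)-B(f,\boldsymbol Z)$. By Eq. (5) below, it requires one flow computation and $n$ shortest-path computations.

### 2.1. Main Results

Fix constants $\Delta\ge2$ and $K\ge1$.

Assumption 1 **(Bounded-Degree Network)**. *Every node meets between $1$ and $\Delta$ arcs, and one of the following holds.*

* *(T) Transportation. The graph is bipartite, with every arc directed from left to right. Each node has an integer capacity $q_v\ge1$. For a left node, $c_v(y)=0$ if $y\le q_v$. For a right node, $c_v(y)=0$ if $-y\le q_v$. Otherwise $c_v(y)=+\infty$.*
* *(P) Penalized flow. Every $c_v$ is finite and $K$-Lipschitz.*

Case (T) is a linear program of the form studied by GHR, and it includes maximum-weight bipartite matching. In both cases $2n/\Delta\le m\le2n$.

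Assumption 2 **(Small Data)**. *For all $j$, $|\mu_j|\le K$ and $1/K\le\nu_j\le K$.*

Assumption 3 **(Regular Policies)**. *For all $f\in\mathcal F$ and all $j$, we have $|f_j(0)|\le K$, and every difference quotient of $f_j$ lies in $[1/K,K]$. Moreover, there is a subset $\mathcal F_0\subseteq\mathcal F$ of size $N$ such that each $f\in\mathcal F$ has some $g\in\mathcal F_0$ with*

$$|f_j(z)-g_j(z)|\le n^{-4}(1+|z|)\quad\text{for all } j \text{ and } z.$$

For example, affine policies whose coefficients are Lipschitz in a bounded $d$-dimensional parameter have $\log N=O(d\log n)$.

Theorem 1 **(Uniform Root-n Bound on Estimation Error)**. *Under Assumptions 1–3, there is a constant $C$, depending only on $\Delta$ and $K$, such that for any $0<\epsilon<1$, with probability at least $1-\epsilon$,*

$$\sup_{f\in\mathcal F}\big|\boldsymbol Z^\top\boldsymbol x(f,\boldsymbol Z)-B(f,\boldsymbol Z)-\boldsymbol\mu^\top\boldsymbol x(f,\boldsymbol Z)\big|\le C\sqrt n\,\log^{5/2}\Big(\frac{nN}{\epsilon}\Big).$$

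Corollary 1 **(Near Best-in-Class Performance)**. *Let $\Pi(f)=\boldsymbol\mu^\top\boldsymbol x(f,\boldsymbol Z)-c(\boldsymbol A\boldsymbol x(f,\boldsymbol Z))$. Let $\hat f$ maximize $\boldsymbol Z^\top\boldsymbol x(f,\boldsymbol Z)-B(f,\boldsymbol Z)-c(\boldsymbol A\boldsymbol x(f,\boldsymbol Z))$ over $\mathcal F$. Under Assumptions 1–3, with probability at least $1-\epsilon$,*

$$\sup_{f\in\mathcal F}\Pi(f)-\Pi(\hat f)\le2C\sqrt n\,\log^{5/2}(nN/\epsilon).$$

Proof. Maximizing a uniform approximation of $\Pi$ loses at most twice the approximation error. □

Theorem 1 follows from a statement about the optimization problem alone. Let $\ell(\boldsymbol r)$ be the largest number of components in which a binary optimal solution can change when one entry of $\boldsymbol r$ is replaced by an arbitrary real number. A superscript $(k)$ means that $Z_k$ has been replaced by an independent copy.

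Theorem 2 **(Sensitivity of Random Network Problems)**. *Under Assumptions 1–3, there is a constant $C$, depending only on $\Delta$ and $K$, such that for every $f\in\mathcal F$, every arc $k$, and every integer $p\ge\log n$,*

$$\|\ell(\boldsymbol r)\|_{L^p}\le Cp^3,\qquad \Big\|\sum_{j=1}^n\big|\tau_j(\boldsymbol r)-\tau_j(\boldsymbol r^{(k)})\big|\Big\|_{L^p}\le Cp^2 .$$

Our last result shows that the order $\sqrt n$ cannot be improved, and that it is unattainable for general linear programs. Both parts take $\nu_j=1$ and concern the single policy $\boldsymbol x(\boldsymbol Z)$ that plugs in $\boldsymbol Z$ itself.

Theorem 3 **(Lower Bounds)**.

*(a) For every network satisfying Assumption 1(T) with $n\ge40$, and every estimator $T$, there is a $\boldsymbol\mu$ with $\|\boldsymbol\mu\|_\infty\le1$ such that $|T(\boldsymbol Z)-\boldsymbol\mu^\top\boldsymbol x(\boldsymbol Z)|\ge\sqrt n/(16\Delta)$ with probability at least $1/4$.*

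*(b) There is a constant $c_0>0$ such that, for infinitely many $n$, some linear program with uncertain coefficients on $\boldsymbol x\in[0,1]^n$, with $n^{O(1)}$ constraints, and with $n^{O(1)}$ auxiliary variables of known cost satisfies*

$$\inf_T\ \sup_{\|\boldsymbol\mu\|_\infty\le1}\mathbb E\big|T(\boldsymbol Z)-\boldsymbol\mu^\top\boldsymbol x(\boldsymbol Z)\big|\ge n^{1/2+c_0}.$$

## 3. Proof of Theorem 1

In this section and the next, $C$ and the constants hidden by $\lesssim$ depend only on $\Delta$ and $K$. They may change from line to line. Write $\boldsymbol\xi=\boldsymbol Z-\boldsymbol\mu$ and

$$\mathrm{Err}(f)=\boldsymbol\xi^\top\boldsymbol x(f,\boldsymbol Z)-B(f,\boldsymbol Z).$$

For fixed $f$, Assumptions 2 and 3 imply that the $r_j$ are independent and uniformly sub-Gaussian. Their densities are uniformly bounded above, and uniformly bounded below on each bounded interval. In particular, distinct feasible binary vectors have distinct objective values almost surely. For $p\ge\log n$, both $\|\boldsymbol\xi\|_\infty$ and $\|\boldsymbol r\|_\infty$ have $L^p$ norm $\lesssim\sqrt p$.

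Proof of Theorem 1. Let $p=\lceil\log(nN/\epsilon)\rceil+2$. Apply Markov's inequality, Theorem 2, and Lemmas 1 and 2 below. With probability at least $1-4Ne^{-p}\ge1-\epsilon$, we have $\|\boldsymbol\xi\|_\infty\lesssim\sqrt p$, and every $g\in\mathcal F_0$ satisfies

$$|\mathrm{Err}(g)|\lesssim\sqrt n\,p^{5/2},\qquad \big|\{j:|r_j-\tau_j|\le n^{-2}\}\big|\lesssim p^4.\tag{3}$$

On this event $|\mathrm{Err}(f)|\lesssim n\sqrt p$ for every $f$. This proves the theorem if $p>n$ or if $n$ is below a constant. Assume neither holds.

Given $f\in\mathcal F$, take $g\in\mathcal F_0$ from Assumption 3. The two plug-in vectors differ in $\ell_1$ norm by at most $n^{-3}(1+\|\boldsymbol Z\|_\infty)\le n^{-2}$. Hence $\boldsymbol x(f,\boldsymbol Z)$ and $\boldsymbol x(g,\boldsymbol Z)$ can differ only on the set in Eq. (3), and

$$\big|\boldsymbol\xi^\top(\boldsymbol x(f,\boldsymbol Z)-\boldsymbol x(g,\boldsymbol Z))\big|\lesssim\sqrt p\,\min(p^4,n)\le\sqrt n\,p^{5/2}.$$

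The thresholds $\tau_j$ of the two policies differ by at most $n^{-2}$. They are $\lesssim\sqrt p$ in absolute value, by Eqs. (4) and (5) below. Assumption 3 then shows that the corresponding $t_j$ differ by $\lesssim n^{-2}$. Since $|k_j'|\lesssim\log n$, we get $|B(f,\boldsymbol Z)-B(g,\boldsymbol Z)|\lesssim1$. Combining these bounds with Eq. (3) proves the theorem. □

It remains to supply the two lemmas.

Lemma 1 **(Error of a Single Policy)**. *For fixed $f\in\mathcal F$ and integer $p\ge\log n$, we have $\|\mathrm{Err}(f)\|_{L^{2p}}\lesssim\sqrt n\,p^{5/2}$.*

Proof. Almost surely $x_j=\mathbb I\{Z_j>t_j\}$, so $\mathrm{Err}(f)=\sum_jh_j(Z_j,t_j)$, where

$$h_j(z,t)=(z-\mu_j)\mathbb I\{z>t\}-k_j(z-t)/\nu_j .$$

Let $\bar h_j(t)=\mathbb E\,h_j(Z_j,t)$, and let $\phi_j$ be the density of $Z_j$. For fixed $t$,

$$\mathbb E\big[\xi_j\mathbb I\{Z_j>t\}\big]=\frac{\phi_j(t)}{\nu_j},\qquad \mathbb E\,k_j(Z_j-t)=\frac1{2\pi}\int_{-\omega_j}^{\omega_j}e^{is(\mu_j-t)-s^2/(2\nu_j)}\,ds .$$

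With the integral taken over all of $\mathbb R$, the last expression equals $\phi_j(t)$. Therefore $\sup_t|\bar h_j(t)|\le1/(\pi\omega_jn)\lesssim1/n$.

Put $D_j=h_j(Z_j,t_j)-\bar h_j(t_j)$ and $D=\sum_jD_j$, so that $|\mathrm{Err}(f)-D|\lesssim1$. Since $t_j$ does not depend on $Z_j$, we have $\mathbb E[D_j\mid\boldsymbol Z_{-j}]=0$. Also $\|D_j\|_{L^{2p}}\lesssim\sqrt p$. Resampling $Z_k$ gives

$$|D-D^{(k)}|\lesssim|D_k-D_k^{(k)}|+\|\boldsymbol\xi\|_\infty\,\ell(\boldsymbol r)+\log n\sum_j|\tau_j(\boldsymbol r)-\tau_j(\boldsymbol r^{(k)})|+1 .$$

By Theorem 2 and the Cauchy–Schwarz inequality, $\|D-D^{(k)}\|_{L^{2p}}\lesssim p^{7/2}$.

We now follow Chatterjee (2007). Use the exchangeability of $\boldsymbol Z$ and $\boldsymbol Z^{(k)}$, and the inequality $|a^{2p-1}-b^{2p-1}|\le p|a-b|(a^{2p-2}+b^{2p-2})$, to obtain

$$\begin{aligned}\mathbb ED^{2p}&=\frac12\sum_k\mathbb E\Big[(D_k-D_k^{(k)})\big(D^{2p-1}-(D^{(k)})^{2p-1}\big)\Big]\\&\le p\sum_k\mathbb E\Big[|D_k-D_k^{(k)}|\,|D-D^{(k)}|\,D^{2p-2}\Big].\end{aligned}$$

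Hölder's inequality yields $\|D\|_{L^{2p}}^2\lesssim p\cdot n\cdot p^{1/2}\cdot p^{7/2}=np^5$. □

Lemma 2 **(Few Near-Ties)**. *For fixed $f\in\mathcal F$ and integer $p\ge1$, let $U=\{j:|r_j-\tau_j|\le n^{-2}\}$. With probability at least $1-e^{-p}$, we have $|U|\lesssim p\,\ell(\boldsymbol r)$.*

Proof. Since $\ell\ge1$, we may assume that $n$ exceeds a constant. Let $\boldsymbol x$ be the optimal solution and $\boldsymbol y^j$ the best binary solution with $y^j_j\ne x_j$. These two vectors differ in at most $\ell$ components.

Join distinct $j,k\in U$ if $y^j_k\ne x_k$ or $y^k_j\ne x_j$. This graph has average degree at most $2(\ell-1)$. If $|U|\ge2p\ell$, it has an independent set $F$ of size $p$.

For $j\in F$, the vectors $\boldsymbol y^j$ and $\boldsymbol x$ agree on $F\setminus\{j\}$. Each is optimal given its values on $F$, and their objective values differ by at most $n^{-2}$. Thus every $r_j$ with $j\in F$ lies within $n^{-2}$ of a number determined by $\boldsymbol x_F$ and $\boldsymbol r_{-F}$. A union bound over $F$ and $\boldsymbol x_F$ shows that this has probability at most $(2n)^p(Cn^{-2})^p\le e^{-p}$. □

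## 4. Proof of Theorem 2

We first recall the residual network of a feasible binary $\boldsymbol x$. Add an outside node $0$. Each arc $j$ gives one residual arc $e_j$, from a node $a_j$ to a node $b_j$:

* If $x_j=0$, then $e_j$ has the original direction and cost $-r_j$.
* If $x_j=1$, then $e_j$ has the reverse direction and cost $r_j$.

With $\boldsymbol y=\boldsymbol A\boldsymbol x$, there are also arcs $0\to v$ and $v\to0$ of respective costs

$$\alpha_v=c_v(y_v+1)-c_v(y_v),\qquad\beta_v=c_v(y_v-1)-c_v(y_v).$$

Arcs of infinite cost are omitted. In case (P), $|\alpha_v|,|\beta_v|\le K$. In case (T), $\beta_v=0$ at every left node and $\alpha_v=0$ at every right node.

We use two standard consequences of flow decomposition (Ahuja, Magnanti, and Orlin, 1993, Chapters 3, 9 and 14). First, $\boldsymbol x$ is optimal if and only if its residual network has no negative cycle. Second, if $\boldsymbol x$ is optimal, then a best solution with component $j$ flipped is obtained by augmenting along a cheapest cycle through $e_j$.

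For optimal $\boldsymbol x$, let $d(u,v)$ be the shortest-path distance. Call a simple path attaining it a *geodesic*. Put $M=\max(K,\|\boldsymbol r\|_\infty)$. Then $d(v,0)\le M$ and $d(0,v)\le M$. In case (T), a saturated node achieves these bounds through one of its selected arcs. As there are no negative cycles,

$$|d(u,v)|\le2M\quad\text{for all }u,v.\tag{4}$$

The second fact above gives

$$\tau_j=(1-2x_j)\,d(b_j,a_j).\tag{5}$$

We measure the *influence* of $u$ on $v$ by the saving from not routing through the outside node:

$$J(u,v)=d(u,0)+d(0,v)-d(u,v)\ \ge0 .$$

If $w$ lies on a geodesic from $u$ to $v$, the triangle inequality gives

$$J(u,v)\le J(u,w).\tag{6}$$

Since $J(u,0)=0$, every geodesic from $u$ to $v$ avoids node $0$ whenever $J(u,v)>0$.

Let $S$ be the largest row or column sum of the matrix $J$. Let $L$ be the largest number of arcs in a geodesic that avoids node $0$.

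Proof of Theorem 2. Changing $r_k$ either leaves the solution unchanged or augments it along a cheapest cycle through $e_k$. That cycle consists of $e_k$ and a geodesic, which visits node $0$ at most once. Hence $\ell\le2L+1$ almost surely, and the first claim follows from Lemma 4 below.

For the second claim, let $\boldsymbol r^*$ be $\boldsymbol r$ with $r_k$ replaced by $\tau_k$. The solution $\boldsymbol x$ remains optimal, and the cost of $e_k$ drops to $-d(b_k,a_k)$. The new distances are

$$d^*(u,v)=\min\{d(u,v),\ d(u,a_k)-d(b_k,a_k)+d(b_k,v)\}.$$

Bounding $d(u,v)$ and $d(b_k,a_k)$ by the routes through node $0$ gives

$$0\le d(u,v)-d^*(u,v)\le J(u,a_k)+J(b_k,v).$$

Take $(u,v)=(b_j,a_j)$, use Eq. (5), and sum over $j$:

$$\sum_j|\tau_j(\boldsymbol r)-\tau_j(\boldsymbol r^*)|\le2\Delta S(\boldsymbol r).$$

Starting from $\boldsymbol r^{(k)}$ produces the same vector $\boldsymbol r^*$. The sum in Theorem 2 is therefore at most $2\Delta\big(S(\boldsymbol r)+S(\boldsymbol r^{(k)})\big)$, and Lemma 3 completes the proof. □

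The next lemma contains the dual-shifting argument.

Lemma 3 **(Total Influence)**. *For $p\ge\log n$, we have $\|S\|_{L^p}\lesssim p^2$.*

Proof. Replacing $\boldsymbol A$ by $-\boldsymbol A$ and $c_v(y)$ by $c_v(-y)$ preserves the problem and Assumption 1, and reverses the residual network. It therefore suffices to bound row sums.

Fix a constant $R\ge2K$, to be chosen in Step 3. Call a node *rough* if it meets an arc with $|r_j|>R$. Put $\gamma_v=d(0,v)+\beta_v\ge0$. Let $\mathcal T$ be the set of nodes that are not rough and have $\gamma_v\le R$.

*Step 1: influence on $\mathcal T$.* Fix $u$. Define the *exit cost* $E(v)$ as $\beta_v$ plus the cost of a cheapest path from $u$ to $v$ that avoids node $0$. Then $E(v)\ge d(u,0)$ for all $v$. If $J(u,v)>0$, then

$$E(v)=d(u,0)+\gamma_v-J(u,v).\tag{7}$$

In particular, $J(u,v)\le\gamma_v$.

For a set $U$ of $k\ge1$ nodes, let $\mathcal E_U$ be the set of vectors $\boldsymbol r$ with the following two properties. The optimal solution is unique, and every node of $U$ has a strictly smaller exit cost than every node outside $U$. For fixed $k$, these sets are pairwise disjoint.

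Suppose that $U\subseteq\mathcal T$ and that $J(u,v)>0$ for all $v\in U$. Choose any $\boldsymbol\lambda$ supported on $U$ with

$$\gamma_v-J(u,v)<\lambda_v<\gamma_v\qquad(v\in U),\tag{8}$$

and set $\boldsymbol r'=\boldsymbol r-\boldsymbol A^\top\boldsymbol\lambda$. The cost of $e_j$ changes by $\lambda_{a_j}-\lambda_{b_j}$. Cycles that avoid node $0$ keep their cost. A cycle that leaves node $0$ for $w$ and returns to it from $v$ originally costs at least $\gamma_v$. Its new cost is at least $\gamma_v+\lambda_w-\lambda_v\ge0$. Thus $\boldsymbol x$ remains optimal.

The new exit costs are $E(v)+\lambda_u-\lambda_v$. By Eqs. (7) and (8), these are below $d(u,0)+\lambda_u$ exactly when $v\in U$. For almost every pair $(\boldsymbol r,\boldsymbol\lambda)$, the optimum at $\boldsymbol r'$ is unique, and then $\boldsymbol r'\in\mathcal E_U$.

The box (8) lies in $[0,R]^U$ and has volume $\prod_{v\in U}J(u,v)$. By Fubini's theorem,

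$$\mathbb E\Big[\mathbb I\{U\subseteq\mathcal T\}\prod_{v\in U}J(u,v)\Big]\le\int_{[0,R]^U}\mathbb P\big(\boldsymbol r-\boldsymbol A^\top\boldsymbol\lambda\in\mathcal E_U,\ \text{no node of }U\text{ is rough}\big)\,d\boldsymbol\lambda .$$

On the event in the integrand, the shift changes at most $\Delta k$ coordinates, moving each from $[-R,R]$ into $[-2R,2R]$. By the density bounds, the right side is at most $C^k\,\mathbb P(\boldsymbol r\in\mathcal E_U)$. Disjointness now gives

$$\mathbb E\sum_{U\subseteq\mathcal T,\ |U|=k}\ \prod_{v\in U}J(u,v)\le C^k .$$

Multiplying by $(2C)^{-k}$ and summing over $k$ yields $\mathbb E\prod_{v\in\mathcal T}\big(1+J(u,v)/(2C)\big)\le2$. Since $J(u,v)\le R$ on $\mathcal T$, we conclude, after enlarging $C$, that

$$\mathbb E\exp\Big(\frac1C\sum_{v\in\mathcal T}J(u,v)\Big)\le2.\tag{9}$$

*Step 2: the other nodes.* Let $H$ be the undirected graph formed by the arcs with a rough endpoint. Let $\Gamma\ge1$ be the size of its largest component, counting isolated nodes as components.

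In case (P), every node that is not rough lies in $\mathcal T$. In case (T), the same holds for every left node entered by a residual arc $e_j$. Indeed, the route $0\to a_j\to b_j$ shows that $\gamma_{b_j}\le r_j\le R$.

For each $v$ with $J(u,v)>0$, choose a geodesic from $u$ to $v$. Let $w$ be its last node in $\mathcal T\cup\{u\}$. By Eq. (6), $J(u,v)\le J(u,w)$. By the previous paragraph, any two consecutive nodes after $w$ include a rough one. So either $v=w$, or $v$ lies in the $H$-component of a neighbor of $w$. Hence

$$\sum_vJ(u,v)\le(1+\Delta\Gamma)\Big(2M+\sum_{w\in\mathcal T}J(u,w)\Big).\tag{10}$$

*Step 3: the components of $H$.* Let $\eta=\max_j\mathbb P(|r_j|>R)$. If $\Gamma\ge k\ge2$, there is a connected set of $k$ nodes, each within distance one of a rough node. There are at most $m\Delta^{2k}$ connected sets of size $k$.

At most $k\Delta(\Delta+1)$ arcs meet such a set or its neighbors. At least $k/(2\Delta+2)$ of these arcs must satisfy $|r_j|>R$. Therefore

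$$\mathbb P(\Gamma\ge k)\le m\Big(\Delta^2\,2^{\Delta(\Delta+1)}\,\eta^{1/(2\Delta+2)}\Big)^k\le me^{-k},$$

provided $R$ is a sufficiently large constant.

Take the maximum over $u$ in Eq. (10). By Eq. (9), the last display, and $m\le2n$, each of the two factors has $L^{2p}$ norm $\lesssim p$. The Cauchy–Schwarz inequality finishes the proof. □

Lemma 3 does not by itself exclude a long geodesic along which all influences are tiny. The next lemma shows that such a path requires an unlikely coincidence among its arc costs.

Lemma 4 **(Geodesics Are Short)**. *For integer $p\ge\log n$, we have $\|L\|_{L^p}\lesssim p^3$.*

Proof. Call an orientation of an arc *admissible* if we are in case (P), or if we are in case (T) and it points from left to right. An admissible residual arc $a\to b$ has a bypass $a\to0\to b$ of cost at most $2K$. A path with $L$ arcs that avoids node $0$ contains at least $\lfloor L/2\rfloor$ admissible arcs.

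A *skeleton* consists of a start node $w_0$, admissible orientations $v_i\to w_i$ of $p$ distinct arcs $(i=1,\dots,p)$, and an end node $v_{p+1}$. Let $F$ be the set of these arcs. The skeleton is *realized* if some geodesic from $w_0$ to $v_{p+1}$ traverses the oriented arcs in the listed order.

Fix a skeleton and condition on $\boldsymbol r_{-F}$. The orientations prescribe the values of $\boldsymbol x_F$. Let $\boldsymbol x^\circ$ be the best binary solution with those values. Let $d^\circ$ and $J^\circ$ be the distances and influences in its residual network after deleting $F$. That network has no negative cycle, and the bypasses keep its distances finite. All of these objects depend only on $\boldsymbol r_{-F}$.

Suppose the skeleton is realized, so that $\boldsymbol x=\boldsymbol x^\circ$. Let $y_i$ be the cost of the part of the geodesic from $v_i$ to $v_{p+1}$. Put $\theta=d(0,v_{p+1})$ and

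$$s_i=d^\circ(0,v_i)+y_i-\theta,\qquad i=1,\dots,p+1 .$$

The definition of $\theta$ gives $s_i\ge0$. The segment from $w_{i-1}$ to $v_i$ is a geodesic that avoids $F$, so

$$d^\circ(w_{i-1},v_i)+y_i=d(w_{i-1},v_{p+1})\le d^\circ(w_{i-1},0)+\theta .$$

This says that $s_i\le J^\circ(w_{i-1},v_i)$.

The cost of the $i$th listed arc is $y_i-y_{i+1}-d^\circ(w_i,v_{i+1})$. This equals $s_i-s_{i+1}$ plus a number determined by $\boldsymbol r_{-F}$. Subtracting $\min_is_i$ from every $s_i$ preserves these differences and the bounds on $s_i$. We may thus assume that $s_l=0$ for some $l$.

For each $l$, the map from $(s_i)_{i\ne l}$ to the $p$ differences preserves volume. So $\boldsymbol r_F$ lies in a set, determined by $\boldsymbol r_{-F}$, of volume at most

$$Q^\circ=\sum_{l=1}^{p+1}\ \prod_{i\ne l}J^\circ(w_{i-1},v_i).$$

Consequently, $\mathbb P(\text{realized}\mid\boldsymbol r_{-F})\le C^pQ^\circ$.

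Let $Q$ be the same expression with $J$ in place of $J^\circ$. With conditional probability at least $C^{-p}$, all $p$ listed arcs have cost above $2K$. Each is then more expensive than its bypass. On this event $\boldsymbol x^\circ$ is optimal and $J=J^\circ$. It follows that $Q^\circ\le C^p\,\mathbb E[Q\mid\boldsymbol r_{-F}]$, and therefore

$$\mathbb P(\text{realized})\le C^p\,\mathbb EQ .$$

Now sum over skeletons. For fixed $l$, the nodes $w_0$ and $v_l$ have at most $m$ choices each. Summing over any other $v_i$ contributes at most $S$, and each $v_i$ meets at most $\Delta$ arcs. Thus

$$\mathbb E\binom{\lfloor L/2\rfloor}{p}\le(p+1)\,m^2\,C^p\,\mathbb ES^p .$$

Since $\binom kp\ge(k/p)^p$ for $k\ge p$, we obtain $\|L\|_{L^p}\lesssim p+p\|S\|_{L^p}\lesssim p^3$. □

## 5. Proof of Theorem 3

Proof of part (a). Let $\boldsymbol e$ be the all-ones vector. We compare $\boldsymbol\mu=\boldsymbol0$ with $\boldsymbol\mu=\boldsymbol e/\sqrt n$. The two laws of $\boldsymbol Z$ are at total variation distance less than $0.39$.

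Every arc with $Z_j>0$ is selected or shares a node with a selected arc. Under $\boldsymbol\mu=\boldsymbol0$, Chebyshev's inequality gives at least $n/4$ positive arcs with probability at least $0.9$. On that event at least $n/(8\Delta)$ arcs are selected, so the two targets differ by at least $\sqrt n/(8\Delta)$.

Consider, under each of the two laws, the probability that $T$ has error below $\sqrt n/(16\Delta)$. By the above, these two probabilities sum to at most $1+0.1+0.39<3/2$. One of them is therefore below $3/4$. □

For part (b), we make the solution of a linear program track a posterior mean that is large even though the presence of any signal remains uncertain. The prior comes from the hierarchical polymer model of Cook and Derrida (1989). Constants in the rest of this section do not depend on $n$.

Lemma 5 **(An Ambiguous Prior)**. *There are an integer $s\ge4$ and constants $\kappa>1$ and $c,C>0$ with the following property. For every $k\ge1$ and $n=(s(s+1))^k$, there is a prior on $\boldsymbol\theta\in\mathbb R^n$ with at most $1+e^{s^k}$ atoms, each of squared norm at most $s^k/4$. Given $\boldsymbol\zeta\sim\mathcal N(\boldsymbol\theta,\boldsymbol I)$, its posterior mean $\boldsymbol m(\boldsymbol\zeta)$ satisfies:*

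1. *With probability at least $c$, both $\mathbb P(\boldsymbol\theta=\boldsymbol0\mid\boldsymbol\zeta)\ge c$ and $c\kappa^k\le\|\boldsymbol m(\boldsymbol\zeta)\|_2^2\le C\kappa^k$.*
2. *There are a vector $\boldsymbol g$ and a polyhedron $\mathcal Q$ with $n^{O(1)}$ variables and constraints such that, for every $\boldsymbol\zeta$, the function $\boldsymbol\zeta^\top\boldsymbol u+\boldsymbol g^\top\boldsymbol y$ attains its maximum over $(\boldsymbol u,\boldsymbol y)\in\mathcal Q$, and every maximizer has $\|\boldsymbol u-\boldsymbol m(\boldsymbol\zeta)\|_2\le Cn^{-4}$.*

Proof of part (b). Let $\boldsymbol O$ be a uniformly random orthogonal matrix. For a fixed unit vector $\boldsymbol w$,

$$\mathbb P(\|\boldsymbol O\boldsymbol w\|_\infty>t)\le2ne^{-nt^2/2},\qquad\mathbb E(\boldsymbol e^\top\boldsymbol O\boldsymbol w)^2=1 .$$

Note that $s^k\le\sqrt n$. By a union bound and Markov's inequality, for large $k$ we can fix $\boldsymbol O$ so that:

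* every atom has $\|\boldsymbol O\boldsymbol\theta\|_\infty\le1$;
* $\mathbb E|\boldsymbol e^\top\boldsymbol O\boldsymbol\theta|\le\sqrt n$;
* $\|\boldsymbol O\boldsymbol m\|_\infty\le3\|\boldsymbol m\|_2\sqrt{(\log n)/n}$ with probability at least $1-1/n$.

Set $\boldsymbol\mu=\boldsymbol O\boldsymbol\theta$ and $\boldsymbol Z=\boldsymbol O\boldsymbol\zeta$. Let $a=c_1\sqrt{n/(\kappa^k\log n)}$ for a small constant $c_1>0$. Our linear program is

$$\max\ \boldsymbol Z^\top\boldsymbol x+a\,\boldsymbol g^\top\boldsymbol y\qquad\text{s.t.}\quad(\boldsymbol u,\boldsymbol y)\in\mathcal Q,\quad\boldsymbol x=\boldsymbol e/2+a\boldsymbol O\boldsymbol u\in[0,1]^n .$$

Let $G$ be the intersection of the event in Lemma 5(1) with the event in the third item above. It depends only on $\boldsymbol\zeta$ and has probability at least $c/2$. On $G$, every maximizer in Lemma 5(2) satisfies the box constraint. Hence

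$$\boldsymbol\mu^\top\boldsymbol x(\boldsymbol Z)=a\,\boldsymbol\theta^\top\boldsymbol m+\boldsymbol e^\top\boldsymbol O\boldsymbol\theta/2+o(1).$$

Given $\boldsymbol\zeta\in G$, the variable $a\,\boldsymbol\theta^\top\boldsymbol m$ has mean $a\|\boldsymbol m\|_2^2$, yet it equals zero with probability at least $c$. Its conditional mean distance from any number $T$ is therefore at least

$$\max\big\{c|T|,\ \big|a\|\boldsymbol m\|_2^2-T\big|\big\}\ge ca\|\boldsymbol m\|_2^2/2 .$$

The Bayes risk is thus at least a constant times $\sqrt{n\kappa^k/\log n}$, minus $\sqrt n$. Since $\kappa^k$ is a fixed positive power of $n$, part (b) follows. □

Proof of Lemma 5. Put $b=s+1$ and $\psi(t)=((1+t)^s-1)/b$. This strictly convex function has $\psi(0)=0$ and $\psi'(0)<1$. It has a unique positive fixed point $v$, which satisfies $v\le2/(s(s-1))$ and $\kappa:=\psi'(v)>1$. Let $\sigma^2=\log(1+v)$, and define

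$$Y_0(z)=e^{\sigma z-\sigma^2/2},\qquad Y_{i+1}=\frac1b\sum_{h=1}^b\prod_{l=1}^sY_i^{(h,l)},$$

where the copies $Y_i^{(h,l)}$ use disjoint coordinates.

Expanding the products shows that $Y_k$ is the likelihood ratio of a Gaussian mixture with respect to $\mathcal N(\boldsymbol0,\boldsymbol I)$. The mixing distribution $\pi$ has $b^{(s^k-1)/(s-1)}\le e^{s^k}$ atoms, each of squared norm $\sigma^2s^k\le s^k/4$. Take the prior $(\delta_{\boldsymbol0}+\pi)/2$. Then

$$\mathbb P(\boldsymbol\theta=\boldsymbol0\mid\boldsymbol\zeta)=\frac1{1+Y_k},\qquad\boldsymbol m=\nabla\varphi,\qquad\varphi=\log(1+Y_k).$$

*Part (1).* It suffices to work under $\boldsymbol\theta=\boldsymbol0$, which has prior probability $1/2$. Every $Y_i$ then has mean $1$ and variance $v$.

For large $s$, we claim that $\mathbb EY_i^4\le1+1/s$ for all $i$. Initially $\mathbb EY_0^4=(1+v)^6=1+O(s^{-2})$. If the claim holds for $i$, each product in the recursion has fourth moment at most $e$. The second, third and fourth central moments of $Y_{i+1}$ are then $v$, $O(s^{-2})$ and $O(s^{-3})$. So $\mathbb EY_{i+1}^4=1+O(s^{-2})$, which closes the induction. Fix such an $s$.

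Evaluate $Y_i$ at two standard Gaussian vectors with correlation $\rho=\cos\vartheta$, and call the results $Y_i$ and $Y_i'$. Their covariance is the $i$th iterate of $\psi$ at $e^{\sigma^2\rho}-1$. Differentiating at $\rho=1$ gives

$$\mathbb E\|\nabla Y_k\|_2^2=\sigma^2(1+v)\kappa^k.\tag{11}$$

The deficits $\delta_i=v-\mathrm{Cov}(Y_i,Y_i')$ satisfy $\kappa\delta_i(1-C\delta_i)\le\delta_{i+1}\le\kappa\delta_i$. Choose $\vartheta=O(\kappa^{-k/2})$ so that $\delta_0=c_2\kappa^{-k}$, for a small constant $c_2>0$. Then $\delta_k\ge c_2/2$, so $\mathbb E(Y_k-Y_k')^2\ge c_2$. With the fourth-moment bound, this gives $\mathbb E|Y_k-Y_k'|\ge c$.

Rotating one Gaussian vector into the other shows that $\mathbb E|Y_k-Y_k'|\le\vartheta\,\mathbb E\|\nabla Y_k\|_2$ (Pisier, 1986). Hence $\mathbb E\|\nabla Y_k\|_2\ge c\kappa^{k/2}$. By Eq. (11) and the Paley–Zygmund inequality, $\|\nabla Y_k\|_2^2\ge c\kappa^k$ with probability bounded below. By Markov's inequality, we may also require $Y_k\le C$ and $\|\nabla Y_k\|_2^2\le C\kappa^k$. This proves part (1).

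*Part (2).* The function $\varphi$ is a tree of affine inputs, sums, and at most $n$ gates of the form

$$\log\sum_he^{y_h}=\max_{\boldsymbol q}\ \sum_hq_h(y_h-\log q_h).$$

Here $\boldsymbol q$ ranges over probability vectors of length at most $b$. Restrict its entries to multiples of $n^{-10}$, which leaves $n^{O(1)}$ choices. Round down every entry of the maximizer except the largest, and give the remainder to the largest. This shows that the restriction lowers each gate by at most $b^2n^{-10}$.

The resulting convex function $\tilde\varphi$ satisfies $0\le\varphi-\tilde\varphi\le b^2n^{-9}$. Since $\nabla^2\varphi\preceq n\boldsymbol I$, every subgradient $\boldsymbol u$ of $\tilde\varphi$ at $\boldsymbol\zeta$ has $\|\boldsymbol u-\nabla\varphi(\boldsymbol\zeta)\|_2^2\le2b^2n^{-8}$.

Finally, introduce one variable per gate and one inequality per choice of $\boldsymbol q$ at that gate. This expresses $\tilde\varphi(\boldsymbol\zeta)$ as the minimum of a linear program of polynomial size, with $\boldsymbol\zeta$ in the right-hand side. Its dual has the form in part (2), and the $\boldsymbol u$-component of each dual maximizer is a subgradient of $\tilde\varphi$. □

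## 6. Comparison to Earlier Work

### 6.1. Specializing to the Bayes-Inspired Policy Class

The policies of Gupta and Rusmevichientong (2021), revisited by GHR, are

$$f_j(z)=\frac{\nu_{\min}+\tau}{\nu_{\min}}\cdot\frac{\nu_j}{\nu_j+\tau}\,z,\qquad\tau\ge0,$$

where $\nu_{\min}=\min_j\nu_j$. Under Assumption 2, their slopes lie in $[1,K^2]$ and are Lipschitz in $\tau/(1+\tau)$. Assumption 3 therefore holds with $K^2$ in place of $K$ and $N=O(n^4)$.

On every transportation network of bounded degree, Theorem 1 and Corollary 1 give estimation error and regret $O(\sqrt n\log^{5/2}(n/\epsilon))$ over this whole class. No general-position or non-degeneracy assumption is needed.

### 6.2. Rates of Convergence

When the best-in-class value is of order $n$, our relative regret for classes of fixed dimension is $\tilde O(n^{-1/2})$. GHR obtain $\tilde O(n^{-1/3})$ for a bounded number of constraints, and their bound does not vanish on the networks studied here. Our exponent matches the one that Chen et al. (2025) obtain with no coupling at all. Theorem 3(b) shows that having a linear programming formulation of polynomial size is not enough to guarantee this exponent.

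Theorem 2 is related to correlation decay for random matchings. Results of that kind are known for sparse random graphs (Gamarnik, Nowicki, and Swirszcz, 2006), mean-field models (Wästlund, 2012), and lattices (Krishnan and Ray, 2024), where local changes to the weights are used to exclude infinite disagreement paths. Lam and Sen (2025) treat exponential weights on graphs that are locally tree-like or have degree at most three. We are not aware of an earlier polylogarithmic sensitivity bound for every bounded-degree network of type (T) or (P).

Our bounds have limitations. The constant produced by the proof is exponentially large in a polynomial of $\Delta$ and $K$. The dependence on class complexity, $\log^{5/2}N$, is worse than in GHR, and we do not claim that it is optimal. The proof also needs most nodes to be able to absorb flow at a bounded price. It therefore leaves open unbounded degrees and exact flow conservation, including perfect matchings and shortest paths.

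## References

Ahuja, Ravindra K., Thomas L. Magnanti, and James B. Orlin (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Chatterjee, Sourav (2007). "Stein's method for concentration inequalities". In: *Probability Theory and Related Fields* 138, pp. 305–321.

Chen, Jiafeng, Lihua Lei, Timothy Sudijono, Liyang Sun, and Tian Xie (2025). "Compound selection decisions: An almost SURE approach". arXiv:2511.11862.

Cook, J. and B. Derrida (1989). "Polymers on disordered hierarchical lattices: A nonlinear combination of random variables". In: *Journal of Statistical Physics* 57, pp. 89–139.

Gamarnik, David, Tomasz Nowicki, and Grzegorz Swirszcz (2006). "Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method". In: *Random Structures & Algorithms* 28.1, pp. 76–106.

Gupta, Vishal, Michael Huang, and Paat Rusmevichientong (2022). "Debiasing in-sample policy performance for small-data, large-scale optimization". In: *Operations Research*. arXiv:2107.12438.

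– (n.d.). "Technical note: Simplifying the analysis of the Stein-correction in the small-data, large-scale optimization regime".

Gupta, Vishal and Paat Rusmevichientong (2021). "Small-data, large-scale linear optimization with uncertain objectives". In: *Management Science* 67.1, pp. 220–241.

Krishnan, Kesav and Gourab Ray (2024). "Uniqueness and CLTs for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$". Preprint.

Lam, Wai-Kit and Arnab Sen (2025). "Correlation decay for maximum weight matchings on sparse graphs". Preprint.

Mulmuley, Ketan, Umesh V. Vazirani, and Vijay V. Vazirani (1987). "Matching is as easy as matrix inversion". In: *Combinatorica* 7.1, pp. 105–113.

Pisier, Gilles (1986). "Probabilistic methods in the geometry of Banach spaces". In: *Probability and Analysis*. Lecture Notes in Mathematics 1206. Springer, pp. 167–241.

Wästlund, Johan (2012). "Replica symmetry of the minimum matching". In: *Annals of Mathematics* 175.3, pp. 1061–1091.
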